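# How Many Similarity Parameters Does Multi-Source Transfer Gaussian Process Regression Need? Exact Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer Gaussian process with $N$ sources has order $N^2$ inter-domain similarities, and practical models keep order $N$ of them. We determine what this economy costs. We assume a separable covariance and a source signal-to-noise ratio of at most $S$. A model is any predictor, linear in the labels, that depends on the true similarity matrix through $P$ continuous parameters. Its loss is the worst pointwise ratio of its squared error to that of the true Gaussian process.

For unrestricted source inputs and every $N\le P<\lfloor N^2/4\rfloor$, the optimal worst-case loss is exactly $1+S^3/(3S+4)^2$. The $N$ source-target similarities alone attain it. For sources observed at shared inputs and $r(N+1)\le P<(r+1)(N-r-1)$, the optimal worst-case loss is exactly $1+S_r$, an explicit elliptic quantity that grows like $S^{1/(2r+1)}$. A valid transfer covariance function with a source block of rank at most $r$ attains it. With shared inputs, the rank needed to guarantee loss $1+\varepsilon$ for all $N$ is asymptotic to $\ln S\,\ln(1/\varepsilon)/(2\pi^2)$ as $S\to\infty$ and $\varepsilon\to0$.

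## 1. Introduction

Transfer regression predicts a *target* function with few labels by borrowing from *source* functions with many. In a Gaussian process (*GP*), the borrowing is governed by a matrix of inter-domain similarities. For $N$ sources, a free-form matrix has order $N^2$ entries (Bonilla et al., 2008). Since only one function is to be predicted, one may hope that far fewer numbers will do.

Wei et al. (2017) examine two such economies. The first, *GP-TC*$_{MS}$, fixes every source-source similarity at one, and they prove that validity then forces a common source-target coefficient. The second, *TC*$_{MS}$*Stack*, combines single-source GPs and uses a constant number of parameters per source. We ask how far any modeling of either kind can be improved.

We work with separable covariances and a bound $S$ on the source signal-to-noise ratio. Errors are measured relative to the true GP. The answer depends on where the sources are observed.

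Suppose first that all sources share their inputs, while the target inputs are arbitrary. The source block of *GP-TC*$_{MS}$ has rank one, so the natural extension is rank $r$. Theorem 1 shows that the best model of rank at most $r$ loses exactly a factor $1+S_r$ in the worst case, for every $N>r$. For fixed $r$,
$$1+S_r\sim \tfrac1{16}(16S)^{1/(2r+1)}\qquad(S\to\infty).$$
At $S=10^6$, rank one can lose a factor of 16, whereas rank six is always within 1% of optimal. Theorem 2 gives nearly the same guarantee, with no more parameters, when the sources draw sufficiently many inputs independently from one distribution.

We then allow every linear predictor that depends on the similarity matrix through $P$ continuous parameters. With shared inputs, none has a better worst case than the rank-$r$ model while $P<(r+1)(N-r-1)$ (Theorem 3). With unrestricted inputs, the source-target similarities alone guarantee a factor $1+S^3/(3S+4)^2$, which is about $S/9$ for large $S$. This guarantee cannot be improved at all while $P<\lfloor N^2/4\rfloor$ (Theorem 4).

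These results concern what a model can represent when its parameters are set from the true covariance. We do not study the estimation of the parameters from labels.

## 2. Related Work

Cao et al. (2010) introduced the single-source transfer covariance function on which Wei et al. (2017; 2021) build. Wei et al. (2023) learn a multi-source kernel with a coefficient for each pair of domains. Low-rank similarity matrices already appear in Bonilla et al. (2008). Chai (2009) and Ashton & Sollich (2012) analyze the error of a correctly specified multi-task GP, which is our benchmark.

Two works come closer to our question. Li & Kontar (2020) count the latent functions that a multi-output GP needs in order to be able to decouple its outputs and so avoid negative transfer. Babak & Deutsch (2009) merge several secondary variables into one, without loss, in collocated cokriging. Their setting corresponds to a single value of the variable $\mu$ below. We know of no earlier determination of the optimal target error for a given rank or number of parameters.

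Our tools come from approximation theory. Lemma 1 is a form of Zolotarev's classical construction (Akhiezer, 1990). Rational Krylov spaces with Zolotarev poles are established in model reduction (Druskin et al., 2009; Massei & Robol, 2021). Lemma 2 is a variant of the weighted Chebyshev argument by which Beckermann et al. (2022) bound the relative interpolation error of Markov functions. They show that their nodes are optimal up to a factor of two. We add an instance on which our bound is exactly optimal among all subspaces of the same dimension, including those adapted to the instance. The use of the Borsuk–Ulam theorem against continuous parametrizations is due to DeVore et al. (1989).

## 3. Problem Statement

A *layout* consists of a kernel $k$, source inputs $X_1,\dots,X_N$, labeled target inputs $X_{\mathcal T}$ (possibly none), and positive Gaussian noise variances $\sigma_1^2,\dots,\sigma_N^2,\sigma_{\mathcal T}^2$. It is *shared* if $X_1=\dots=X_N$. The functions $f_1,\dots,f_N,f_{\mathcal T}$ form a centered GP with
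$$\operatorname{Cov}(f_a(x),f_{a'}(x'))=B_{aa'}k(x,x'),\qquad B=\begin{bmatrix}R&\lambda\\ \lambda^\top&1\end{bmatrix}\succeq0 .$$
The vector $\lambda$ holds the source-target similarities. The *source block* $R$ holds the source-source similarities, and its diagonal is free.

The *signal-to-noise ratio* is the largest eigenvalue of
$$G=\big[R_{ij}\,k(X_i,X_j)/(\sigma_i\sigma_j)\big]_{i,j\le N}.$$
For *GP-TC*$_{MS}$ with a common noise variance, this is the top eigenvalue in Proposition 1 of Wei et al. (2017), divided by that variance. For $S>0$, let $\mathcal B_S$ be the set of $B$ with $\|G\|\le S$. Matrix norms are operator norms, and $\|w\|_M^2=w^\top Mw$.

Let $\delta^2(x)$ be the true posterior variance of $f_{\mathcal T}(x)$. The *loss* $\mathcal L(\hat f,B)$ of a predictor is the least $c\ge1$ such that
$$\mathbb E\big(\hat f(x)-f_{\mathcal T}(x)\big)^2\le c\,\delta^2(x)\quad\text{for all }x.$$
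The *generalization error* of $\hat f$ is the average of the left side over a test distribution. We write $\epsilon_{\mathcal T}$ for the average of $\delta^2$.

A *$P$-parameter modeling* is a continuous map $\theta:\mathcal B_S\to\mathbb R^P$ together with an arbitrary rule that assigns to each parameter value a predictor $\hat f_\theta$ linear in the labels. Both may depend on the layout and on $S$. Some regularity of $\theta$ is necessary, since otherwise one real number could encode $B$. Define
$$\Gamma_N(P,S)=\sup_{\text{layouts}}\ \inf_{\text{modelings}}\ \sup_{B\in\mathcal B_S}\mathcal L(\hat f_{\theta(B)},B).$$
Define $\Gamma^{\rm sh}_N(P,S)$ in the same way over shared layouts.

## 4. *GP* with Low-Rank Transfer Covariance Function

We first solve a problem with one label per source, and then assemble the GP from copies of it.

### 4.1. Transfer at a Single Eigenvalue

Let $\Psi(q)=\kappa^2/(1-\kappa^2)$, where $\kappa$ is the elliptic modulus with nome $q$. This is an increasing bijection from $(0,1)$ to $(0,\infty)$, and $\Psi(q)=16q+128q^2+\cdots$. For an integer $r\ge0$, define
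$$S_r=\Psi(q^{2r+1}),\qquad\text{where }\Psi(q)=S. \tag{1}$$
Passing to the complementary modulus gives $\Psi(q)\Psi(q')=1$ when $\ln q\,\ln q'=\pi^2$. Hence, for fixed $r$ and $S\to\infty$,
$$\ln(1/q)\sim\pi^2/\ln S,\qquad S_r\sim\tfrac1{16}(16S)^{1/(2r+1)}. \tag{2}$$

**Lemma 1.** *There are $c>0$ and $S=s_0>a_1>s_1>\dots>a_r>s_r>0$ such that*
$$g(s)=c\prod_{t=1}^r\frac{s-a_t}{1+a_ts/S},\qquad h(s)=s\,g(s)^2$$
*satisfy*

1. *$0\le h\le S_r$ on $[0,S]$;*
2. *$\sqrt{s_l}\,g(s_l)=(-1)^l\sqrt{S_r}$ for $0\le l\le r$;*
3. *$h(s)\,h(-S/s)=-S_r$.*

*Proof.* Let $\kappa^2=S/(1+S)$, with quarter periods $\mathsf K,\mathsf K'$. Put $\tau=i\mathsf K'/\mathsf K$ and $\varphi(z)=S\operatorname{cn}^2(\mathsf Kz,\kappa)$. We use the following standard facts (Akhiezer, 1990). The function $\varphi$ is even and elliptic of order two, with periods $2$ and $2\tau$ and a double zero at $1$. On $[0,1]$ it decreases from $S$ to $0$, with nonzero derivative in the interior. Every even elliptic function with these periods is a rational function of $\varphi$. Finally, the identity $\operatorname{cn}(y+\mathsf K+i\mathsf K')=-i\sqrt{1-\kappa^2}/(\kappa\operatorname{cn}y)$ gives
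$$\varphi(z+1+\tau)=-S/\varphi(z).$$

Let $m=2r+1$, and let $\varphi_m$ be the same function built from $S_r$. By (1), its periods are $2$ and $2m\tau$. Thus $\varphi_m(mz)=h(\varphi(z))$ for a rational function $h$. Taking $z$ real gives property 1. Shifting $z$ by $1+\tau$ gives property 3, because $m$ is odd.

The zeros of $\varphi_m(mz)$ are double and lie at the odd multiples of $1/m$, modulo $2\tau$. So $h$ has a simple zero at $0$, double zeros at $a_t=\varphi((2t-1)/m)$ for $1\le t\le r$, and no others. By property 3, its finite poles are double and lie at $-S/a_t$. Together with $h(S)=S_r>0$, this gives the stated form. At $s_l=\varphi(2l/m)$ we have $h(s_l)=S_r$, and interlacing gives the signs in property 2. □

Write $\mu_t=a_t/S$ and $\bar\mu_j=s_j/S$. For $\mu>0$ different from every $\mu_t$, property 3 reads
$$\frac{\mu}{g(-1/\mu)^2}=\frac{h(\mu S)}{S_r}. \tag{3}$$

Now let $(z,z_{\mathcal T})\in\mathbb R^N\times\mathbb R$ be centered Gaussian with $\operatorname{Cov}z=A\preceq SI$, $\operatorname{Cov}(z,z_{\mathcal T})=b$ and $\operatorname{Var}z_{\mathcal T}=1$. Positive semi-definiteness means that $b=A^{1/2}u$ for some $u$ with $\|u\|\le1$. In the *elementary problem* at $\mu\in[0,1]$, we predict $z_{\mathcal T}$ from $y=\sqrt\mu\,z+\mathcal N(0,I)$. Put
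$$w(\mu)=(I+\mu A)^{-1}b,\qquad v(\mu)=1-\|u\|^2+u^\top(I+\mu A)^{-1}u .$$
Completing the square shows that the predictor $\sqrt\mu\,w^\top y$ has error
$$v(\mu)+\mu\|w-w(\mu)\|^2_{I+\mu A}. \tag{4}$$
For a subspace $V$, let $e_V(\mu)$ be the minimum of the second term over $w\in V$. Then $v+e_V$ is the variance of $z_{\mathcal T}$ given the projection of $y$ onto $V$.

**Lemma 2.** *The space $V_*=\operatorname{span}\{w(\mu_1),\dots,w(\mu_r)\}$ satisfies $e_{V_*}(\mu)\le S_r\,v(\mu)$ for all $\mu\in[0,1]$.*

*Proof.* The cases $\mu=0$ and $\mu=\mu_t$ are trivial. Otherwise put $\rho(s)=g(s)/g(-1/\mu)$. Since $\rho(-1/\mu)=1$, partial fractions express $(1-\rho(s))/(1+\mu s)$ as a linear combination of the functions $1/(1+\mu_ts)$. Therefore
$$w(\mu)-\rho(A)w(\mu)\in V_*. \tag{5}$$
It follows that
$$e_{V_*}(\mu)\le u^\top\big[\mu A\rho(A)^2\big](I+\mu A)^{-1}u .$$
By (3), $\mu s\rho(s)^2=h(s)h(\mu S)/S_r\le S_r$ on $[0,S]$. The claim follows from $u^\top(I+\mu A)^{-1}u\le v(\mu)$. □

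The next lemma supplies the matching instance. Let $D=\operatorname{diag}(s_0,\dots,s_r)$.

**Lemma 3.** *There is a unit vector $u\in\mathbb R^{r+1}$ with the following property when $(A,b)=(D,D^{1/2}u)$. For every nonzero $\alpha\in\mathbb R^{r+1}$, some $j\in\{0,\dots,r\}$ satisfies*
$$\frac{\bar\mu_j\,(\alpha^\top w(\bar\mu_j))^2}{\alpha^\top(I+\bar\mu_jD)^{-1}\alpha}\ \ge\ S_r\,v(\bar\mu_j). \tag{6}$$

*Proof.* For a constant $c_*\ne0$, expand
$$F(\mu)=c_*\frac{\prod_{t=1}^r(\mu-\mu_t)}{\prod_{l=0}^r(1+\mu s_l)}=\sum_{l=0}^r\frac{c_l}{1+\mu s_l},\qquad c_l=c_*\frac{\prod_t(-1/s_l-\mu_t)}{\prod_{l'\ne l}(1-s_{l'}/s_l)}.$$
The sign of $c_l/c_*$ is $(-1)^{r+l}$. We can therefore choose $c_*$ so that $c_l=(-1)^lu_l^2\sqrt{s_l}$ for a unit vector $u$ with positive entries. With this choice, $v(\mu)=\sum_lu_l^2/(1+\mu s_l)$.

Let $\alpha^*_l=(-1)^lu_l$. Then $F(\mu)=\alpha^{*\top}w(\mu)$. Since $F$ vanishes at every $\mu_t$, the vector $\alpha^*$ is orthogonal to $V_*$. At $\mu=\bar\mu_j$, equation (5) and property 2 of Lemma 1 give
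$$F(\mu)=\alpha^{*\top}\rho(D)w(\mu)=\frac{\sqrt{S_r}\,v(\mu)}{g(-1/\mu)}.$$
By (3) and $h(s_j)=S_r$,
$$\bar\mu_jF(\bar\mu_j)^2=S_r\,v(\bar\mu_j)^2. \tag{7}$$
The values $F(\bar\mu_j)$ alternate in sign, because the simple zeros $\mu_t$ interlace the $\bar\mu_j$.

Given $\alpha\neq0$, rescale it so that $|\alpha_l|\le u_l$ for all $l$ and $\alpha_l=\alpha_l^*$ for some $l$. Put $F_\alpha(\mu)=\alpha^\top w(\mu)$. Suppose that $|F_\alpha(\bar\mu_j)|<|F(\bar\mu_j)|$ for all $j$. Then $F-F_\alpha$ takes nonzero alternating values at $r+1$ points, so it has at least $r$ positive zeros. But it is a nonzero combination of at most $r$ of the fractions $1/(1+\mu s_l)$, so its numerator has degree less than $r$. This is a contradiction.

Hence $|F_\alpha(\bar\mu_j)|\ge|F(\bar\mu_j)|$ for some $j$. The rescaling also gives $\alpha^\top(I+\bar\mu_jD)^{-1}\alpha\le v(\bar\mu_j)$. Now (6) follows from (7). □

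### 4.2. The Optimal Transfer Covariance Function of Given Rank

On a shared layout, each input carries a vector of $N$ source labels. Call a predictor *$r$-compressed* if it sees these vectors only through their projections onto one fixed subspace of dimension at most $r$. It need not be linear.

Every GP whose source block is $WW^\top$, with $W\in\mathbb R^{N\times r}$, is $r$-compressed. This holds for any kernel and any positive diagonal noise matrix $\Sigma'$, because the vectors $W^\top\Sigma'^{-1}y$ are sufficient for the source labels in that model. In particular, *GP-TC*$_{MS}$ is 1-compressed.

**Theorem 1.** *Let $S>0$ and $r\ge0$.*

*(a) For every shared layout and $B\in\mathcal B_S$, there is a similarity matrix $B'\succeq0$ with source block of rank at most $r$ whose GP has loss at most $1+S_r$. The posterior variance of this GP equals its true mean squared error.*

*(b) For every $N\ge r+1$, there are a shared layout and $B\in\mathcal B_S$ on which every $r$-compressed predictor has loss at least $1+S_r$.*

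*Proof.* Upper bound: Let $K=k(X_1,X_1)$. If $K=0$, the sources can be dropped. Otherwise put $\Sigma=\operatorname{diag}(\sigma_i^2)$ and
$$A=\|K\|\,\Sigma^{-1/2}R\Sigma^{-1/2},\qquad b=\|K\|^{1/2}\Sigma^{-1/2}\lambda .$$
Then $\|A\|=\|G\|\le S$. Let $\Pi$ be the orthogonal projection onto $V_*$. Define $B'$ by replacing $(A,b)$ with $(\Pi A\Pi,\Pi b)$ and undoing the scaling. It has the form $TBT^\top$, so it is positive semi-definite.

Divide the labels of source $i$ by $\sigma_i$, and split each label vector as $\Pi y+(I-\Pi)y$. The joint law of the first parts, the target labels and $f_{\mathcal T}$ is the same under $B$ and $B'$. Under $B'$, the second parts are independent of all these. So the $B'$-posterior of $f_{\mathcal T}$ is its true conditional law given the projected source labels and the target labels. This proves the claim about the variance.

Fix $x$. On the training inputs and $x$, write $k(\cdot,\cdot)=\langle\phi(\cdot),\phi(\cdot)\rangle$ with finite-dimensional features, and write $f_a=\langle\xi_a,\phi(\cdot)\rangle$. Rotate the labels of each source and the weights by the singular vectors of the common feature matrix. This commutes with $\Pi$, which acts across sources. Apart from pure noise, the source data become independent elementary problems, one per coordinate of $\xi_{\mathcal T}$. Each $\mu$ is zero or an eigenvalue of $K/\|K\|$.

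Let $H$ and $H'$ be the covariances of $\xi_{\mathcal T}$ given the full and the projected source labels. They are diagonal, with entries $v(\mu)$ and $v(\mu)+e_{V_*}(\mu)$. Lemma 2 gives $H'\preceq(1+S_r)H$. If $\Phi$ is the target feature matrix, then
$$\delta^2(x)=\min_\beta\ \|\phi(x)-\Phi^\top\beta\|_H^2+\sigma_{\mathcal T}^2\|\beta\|^2 .$$
The same formula with $H'$ gives the error under $B'$. This proves (a).

Lower bound: Let $\mathcal H_r$ be the layout with the linear kernel on $\mathbb R^{r+1}$, shared inputs $\sqrt{\bar\mu_j}\,\mathbf e_j$ for $0\le j\le r$, unit noise, and no target labels. Here $\|G\|=\|R\|$. Predicting $f_{\mathcal T}(\mathbf e_j)$ is the elementary problem at $\bar\mu_j$ with $(A,b)=(R,\lambda)$, and these problems are independent.

Take $R=D\oplus0$ and $\lambda=(D^{1/2}u,0)$, with $u$ from Lemma 3. If $\dim V\le r$, some nonzero $\alpha\in\mathbb R^{r+1}\oplus0$ is orthogonal to $V$. By the Cauchy–Schwarz inequality,
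$$e_V(\mu)\ge\frac{\mu\,(\alpha^\top w(\mu))^2}{\alpha^\top(I+\mu R)^{-1}\alpha}. \tag{8}$$
Lemma 3 now gives $e_V(\bar\mu_j)\ge S_rv(\bar\mu_j)$ for some $j$. □

### 4.3. Generalization Bounds

Averaging over test points does not change the leading term of the required rank.

**Corollary 1.** *Let $\ell\ge r$ and $N\ge\ell+1$. There are a shared layout, $B\in\mathcal B_S$ and a test distribution for which every $r$-compressed predictor has generalization error at least*
$$\Big(1+\big(1-\tfrac r{\ell+1}\big)S_\ell\Big)\epsilon_{\mathcal T}.$$
*Consequently, as $S\to\infty$ and $\varepsilon\to0$, the least rank that guarantees a factor $1+\varepsilon$ for all $N$, all shared layouts and all $B\in\mathcal B_S$ is*
$$(1+o(1))\,\frac{\ln S\,\ln(1/\varepsilon)}{2\pi^2}.$$
*This holds for the pointwise loss, and also for the generalization error under a worst-case test distribution known to the model.*

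*Proof.* Use the instance of Theorem 1(b) with $\ell$ in place of $r$. Given $V$ with $\dim V\le r$, call $j$ *bad* if $e_V(\bar\mu_j)\ge S_\ell v(\bar\mu_j)$. Suppose at most $\ell-r$ indices are bad. Then some nonzero $\alpha\in\mathbb R^{\ell+1}\oplus0$ is orthogonal to $V$ and to $w(\bar\mu_j)$ for every bad $j$. Lemma 3 and (8) produce a bad $j$ with $\alpha^\top w(\bar\mu_j)\ne0$, a contradiction. So at least $\ell+1-r$ indices are bad. Giving $\mathbf e_j$ probability proportional to $1/v(\bar\mu_j)$ proves the first claim.

By Theorem 1, the least rank for the pointwise loss is $r_*(\varepsilon)=\min\{r:S_r\le\varepsilon\}$. The condition $S_r\le\varepsilon$ reads $2r+1\ge\ln\Psi^{-1}(\varepsilon)/\ln q$. The asymptotics follow from (2) and $\Psi^{-1}(\varepsilon)\sim\varepsilon/16$.

This rank also suffices for the generalization error. Conversely, apply the first claim with $\ell+1=r_*(\varepsilon\ln(1/\varepsilon))$. Any sufficient rank is then at least $(\ell+1)(1-1/\ln(1/\varepsilon))$, which is asymptotic to $r_*(\varepsilon)$. □

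Exactly shared inputs are not essential for the upper bound. Let $k$ be bounded, with feature map $\phi$ into a separable Hilbert space. For an input distribution $p$, let $C=\mathbb E_p\,\phi\phi^\top\ne0$. Let $\hat C_i$ be its empirical version on the $n_i$ inputs of source $i$. Put
$$\gamma_i=n_i\|C\|/\sigma_i^2,\qquad A_{ij}=\sqrt{\gamma_i\gamma_j}\,R_{ij},\qquad b_i=\sqrt{\gamma_i}\,\lambda_i .$$
In the next theorem, $S$ is any positive bound on the population signal-to-noise ratio $\|A\|$, and $\Pi$ projects onto the space $V_*$ of $(A,b)$. Write
$$C_S=C+(\|C\|/S)I,\qquad d_S=\sup_x\langle\phi(x),C_S^{-1}\phi(x)\rangle .$$

**Theorem 2.** *Let $0<\eta<1$, and suppose that $-\eta C_S\preceq\hat C_i-C\preceq\eta C_S$ for all $i$. Then the GP obtained by replacing $(A,b)$ with $(\Pi A\Pi+S(I-\Pi),\ \Pi b)$ has loss at most*
$$(1+S_r)\frac{1+\eta}{(1-\eta)^3}.$$
*If the source inputs are drawn independently from $p$, the hypothesis holds with probability at least $1-2\sum_i\exp(-n_i\eta^2/(8d_S^2))$.*

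*Proof.* Fix $x$, and compress all operators to the span of $\phi(x)$ and the training features. After scaling $f_i$ by $\sqrt{\gamma_i}$, the stacked weights $\xi$ have covariance $M\otimes I$, where $M$ has blocks $A,b,1$. Let $M'$ be its replacement. The data have information matrix
$$J=\Big(\bigoplus_i\hat C_i/\|C\|\Big)\oplus\Phi^\top\Phi/\sigma_{\mathcal T}^2 .$$
Replacing every $\hat C_i$ by $C$ gives the information matrix $J_0$ of a shared layout, with all $\mu\in[0,1]$. Let $\delta_0^2(x)$ be its true posterior variance.

Let $L$ be either $M^{1/2}\otimes I$ or $M'^{1/2}\otimes I$. Put $Q=I+LJL$, $Q_0=I+LJ_0L$ and $t=L(\mathbf e_{\mathcal T}\otimes\phi(x))$. The source blocks of $M$ and $M'$ have norm at most $S$, so the hypothesis gives
$$(1-\eta)Q_0\preceq Q\preceq(1+\eta)Q_0. \tag{9}$$
The first choice of $L$ yields $\delta^2(x)=t^\top Q^{-1}t\ge\delta_0^2(x)/(1+\eta)$.

Now take the second choice. With $T=\Pi\oplus1$,
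$$M\preceq2\big(TMT+(I-T)M(I-T)\big)\preceq2M'.$$
So the true weights can be written as $\xi=L\zeta$, where $\operatorname{Cov}\zeta=I+E$ and $\|E\|\le1$. The model's estimate of $\zeta$ has error covariance $Q^{-1}(Q+E)Q^{-1}$. Its error at $x$ is therefore
$$t^\top Q^{-1}t+\omega^\top E\omega,\qquad \omega=Q^{-1}t. \tag{10}$$

Put $v_0=t^\top Q_0^{-1}t$ and $\omega_0=Q_0^{-1}t$. On the shared layout, the added term $S(I-\Pi)$ affects only the parts $(I-\Pi)y$, which remain independent of everything else in the model. The proof of Theorem 1(a) thus shows that the model's error on that layout equals $v_0$, and that $v_0\le(1+S_r)\delta_0^2(x)$. Comparing with (10) for $J_0$ gives $\omega_0^\top E\omega_0=0$.

Let $\beta=1/(1-\eta)$. From $Q_0\succeq I$ and (9),
$$\|\omega_0\|\le\sqrt{v_0},\qquad \|\omega-\omega_0\|\le\|\omega-\omega_0\|_{Q_0}\le(\beta-1)\sqrt{v_0}.$$
Hence $\omega^\top E\omega\le(\beta^2-1)v_0$, and (10) is at most $(\beta+\beta^2-1)v_0\le\beta^3v_0$. This proves the loss bound.

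Finally, the mean of $n$ independent centered Hilbert-space vectors of norm at most $c$ has norm above $\eta$ with probability at most $2\exp(-n\eta^2/(2c^2))$ (Pinelis, 1994). Apply this to $C_S^{-1/2}(\phi\phi^\top-C)C_S^{-1/2}$, whose Hilbert–Schmidt norm is at most $2d_S$, and sum over the sources. □

## 5. General Similarity Modelings

Stacks and low-rank-plus-diagonal models need not be compressed. To cover them, we count parameters. We use the Borsuk–Ulam theorem in the following form: a continuous map into $\mathbb R^P$ from the unit sphere of a normed space of finite dimension greater than $P$ takes equal values at some pair of antipodal points.

### 5.1. Shared Inputs

**Theorem 3.** *If $P\ge r(N+1)$, then $\Gamma_N^{\rm sh}(P,S)\le1+S_r$. If $P<(r+1)(N-r-1)$, then $\Gamma_N^{\rm sh}(P,S)\ge1+S_r$. In particular,*
$$\Gamma_N^{\rm sh}(P,S)=1+S_r\qquad\text{for }\ r(N+1)\le P<(r+1)(N-r-1).$$

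*Proof.* Upper bound: In Theorem 1(a), record the vectors $w_t=w(\mu_t)$ and the numbers $b^\top w_t$. These $r(N+1)$ parameters are continuous in $B$. They determine $\Pi$ and $\Pi b$. They also determine $\Pi A\Pi$, since
$$\mu_t\,w_{t'}^\top Aw_t=b^\top w_{t'}-w_{t'}^\top w_t .$$

Lower bound: Use the layout $\mathcal H_r$, and let $u,w,v$ refer to the instance of Lemma 3. For $Z\in\mathbb R^{(N-r-1)\times(r+1)}$ with $\|Z\|=1$, put
$$U_Z=\begin{bmatrix}(I-Z^\top Z)^{1/2}\\ Z\end{bmatrix},\qquad R_Z=U_ZDU_Z^\top,\qquad\lambda_Z=U_ZD^{1/2}u .$$
The columns of $U_Z$ are orthonormal. So this defines a continuous family $B_Z\in\mathcal B_S$, with optimal weights $U_Zw(\mu)$ and posterior variances $v(\mu)$. By the Borsuk–Ulam theorem, $\theta(B_Z)=\theta(B_{-Z})$ for some $Z$. These two matrices receive the same predictor.

Choose a unit vector $\alpha$ with $Z^\top Z\alpha=\alpha$, and put $a=(0,Z\alpha)$. Then $U_{\pm Z}\alpha=\pm a$, which gives
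$$a^\top U_{\pm Z}=\pm\alpha^\top,\qquad a^\top(I+\mu R_{\pm Z})^{-1}a=\alpha^\top(I+\mu D)^{-1}\alpha .$$
Take $j$ from Lemma 3 and set $\mu=\bar\mu_j$. Let $\sqrt\mu\,\hat w$ be the weights that the common prediction at $\mathbf e_j$ places on the labels at input $j$. Weights on the other labels only add error. By (4) and the Cauchy–Schwarz inequality, the error under $B_{\pm Z}$ is at least
$$v(\mu)+\frac{\mu\,\big(a^\top\hat w\mp\alpha^\top w(\mu)\big)^2}{\alpha^\top(I+\mu D)^{-1}\alpha}.$$
For one of the two signs, the square is at least $(\alpha^\top w(\mu))^2$. Now (6) gives an error of at least $(1+S_r)v(\mu)$. □

### 5.2. Unrestricted Inputs

With shared inputs and large $N$, each further $N+1$ parameters lower the exponent of $S$. This progress disappears when different sources may cover different regions. Put
$$\Delta=\frac{S^3}{(3S+4)^2}.$$

**Theorem 4.** *Let $N\ge2$ and $S>0$.*

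*(a) For every layout, there is a linear predictor that depends on $B$ only through $\lambda$ and has loss at most $1+\Delta$ for all $B\in\mathcal B_S$.*

*(b) There are a layout and a test distribution with the following property. Every $P$-parameter modeling with $P<\lfloor N^2/4\rfloor$ has loss at least $1+\Delta$ for some $B\in\mathcal B_S$. For some $B\in\mathcal B_S$, its generalization error is at least*
$$\Big(1+\Big(1-\frac P{\lfloor N^2/4\rfloor}\Big)\Delta\Big)\epsilon_{\mathcal T}.$$

*In particular,*
$$\Gamma_N(P,S)=1+\frac{S^3}{(3S+4)^2}\qquad\text{for }\ N\le P<\lfloor N^2/4\rfloor .$$

*Proof.* Upper bound: Divide each source label by its noise standard deviation and subtract its conditional mean given the target labels $y_{\mathcal T}$. Call the resulting vector $\tilde y$. Put
$$\tilde f=f_{\mathcal T}(x)-\mathbb E[f_{\mathcal T}(x)\mid y_{\mathcal T}],\qquad b=\operatorname{Cov}(\tilde y,\tilde f).$$
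Neither $b$ nor the conditional means involve $R$. Define
$$\hat f(x)=\mathbb E[f_{\mathcal T}(x)\mid y_{\mathcal T}]+\frac4{3S+4}\,b^\top\tilde y .$$

We have $\operatorname{Cov}\tilde y=I+A$, where $0\preceq A\preceq G$ is the conditional covariance of the noiseless part. Hence $b=A^{1/2}u$ with $\|u\|^2\le\operatorname{Var}\tilde f$, and
$$\delta^2(x)=\operatorname{Var}\tilde f-b^\top(I+A)^{-1}b\ \ge\ u^\top(I+A)^{-1}u .$$
Completing the square, the error of $\hat f(x)$ exceeds $\delta^2(x)$ by
$$u^\top A\rho(A)^2(I+A)^{-1}u,\qquad\rho(s)=\frac{3S-4s}{3S+4}.$$
The Chebyshev identity $S^3-s(3S-4s)^2=(S-s)(S-4s)^2$ shows that $s\rho(s)^2\le\Delta$ on $[0,S]$. This proves (a).

Lower bound: Let $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$, so that $N_1N_2=\lfloor N^2/4\rfloor$. Use the linear kernel on $\mathbb R^{N_1}$, unit noise and no target labels. Source $i\le N_1$ is observed only at $\mathbf e_i$. The other $N_2$ sources are observed at every $\mathbf e_i$. The test distribution is uniform on these points.

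Let $\mathbf g$ be a vector of $N_2$ independent GPs with kernel $k$, independent of $f_{\mathcal T}$. For $\mathbf p=(p_1,\dots,p_{N_1})$, with each $p_i$ in the unit ball of $\mathbb R^{N_2}$, define $B_{\mathbf p}$ by
$$f_i=\sqrt{S/2}\,f_{\mathcal T}+\sqrt{S/4}\;p_i^\top\mathbf g\quad(i\le N_1),\qquad(f_{N_1+1},\dots,f_N)=\sqrt{S/2}\;\mathbf g .$$
Grouped by input, $G$ is block diagonal with blocks $M_iM_i^\top$, where
$$M_i=\begin{bmatrix}\sqrt{S/2}&\sqrt{S/4}\,p_i^\top\\0&\sqrt{S/2}\,I\end{bmatrix}.$$
When $\|p_i\|=1$, the eigenvalues of this block lie in $\{S/4,S/2,S\}$. Since $\|M_i\|$ is convex in $p_i$, every $B_{\mathbf p}$ belongs to $\mathcal B_S$.

Conditioning first on the last $N_2$ sources gives
$$\frac1{\delta^2(\mathbf e_i)}=1+\frac{S/2}{1+S\|p_i\|^2/(4+2S)}.$$
Thus $\delta^2(\mathbf e_i)$ is the same for $\mathbf p$ and $-\mathbf p$. It is at most
$$\delta_*^2=\frac{4+3S}{(1+S)(4+S)},$$
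with equality when $\|p_i\|=1$.

Suppose one linear predictor is used for both $B_{\mathbf p}$ and $B_{-\mathbf p}$. Its average error is its error under the average of the two covariances. Under that covariance, all other labels are uncorrelated with both $f_{\mathcal T}(\mathbf e_i)$ and the label of source $i$. So when $\|p_i\|=1$, the average error at $\mathbf e_i$ is at least
$$1-\frac{S/2}{1+3S/4}=\frac{4+S}{4+3S}=(1+\Delta)\,\delta_*^2. \tag{11}$$
The last step uses $(1+S)(4+S)^2=S^3+(3S+4)^2$.

It remains to find a pair with equal parameters and many unit blocks. Let $t=\lfloor P/N_2\rfloor<N_1$. The $\mathbb R^{N_2}$-valued polynomials $\pi$ of degree at most $t$ form a space of dimension $N_2(t+1)>P$. Fix a norm on it. A nonzero $\pi$ vanishes at no more than $t$ of the points $1,\dots,N_1$. By compactness, there is $\eta>0$ such that every $\pi$ on the unit sphere has $\|\pi(i)\|\ge\eta$ for at least $N_1-t$ indices. The map
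$$p_i=\frac{\pi(i)}{\max\{\|\pi(i)\|,\eta\}}$$
is odd and continuous. The Borsuk–Ulam theorem therefore gives a $\mathbf p$ with $\theta(B_{\mathbf p})=\theta(B_{-\mathbf p})$ and at least $N_1-t\ge1$ unit blocks.

By (11), one of the two signs has loss at least $1+\Delta$. Moreover, the average of the two generalization errors is at least
$$\epsilon_{\mathcal T}+(1-t/N_1)\,\Delta\,\delta_*^2 .$$
Since $\delta_*^2\ge\epsilon_{\mathcal T}$ and $t/N_1\le P/(N_1N_2)$, part (b) follows. □

All the matrices $B_{\mathbf p}$ have the same $\lambda$. For linear predictors that depend only on $\lambda$, the lower bound $1+\Delta$ therefore needs no continuity assumption.

### 5.3. Other Kernels and Target Labels

The hard layouts use a linear kernel and no target labels. Adding target labels at inputs orthogonal to the construction changes nothing.

The same constants are also approached with the squared exponential kernel used by Wei et al. (2017). Replace the $\mathbf e_j$ by widely separated sites, so that their Gram matrix tends to $I$. For $\mathcal H_r$, also repeat site $j$ a total of $n_j$ times with noise variance $n_0$, where $n_j/n_0\to\bar\mu_j$. The averages over repetitions are sufficient statistics. Increasing the noise by a factor $1+o(1)$ keeps $\|G\|\le S$.

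The joint covariance of these statistics and the test values is then within a factor $1\pm o(1)$ of the one in the original layout, after rescaling the labels. This holds in the semi-definite order and uniformly in $B$. Every linear prediction error, and hence every conditional variance, changes by at most such a factor.

## 6. Numerical Illustration

Table 1 evaluates the closed forms. No simulation is involved.

*Table 1.* Optimal worst-case loss, rounded. The rank columns assume shared inputs and $N>r$.

| $S$ | $\lambda$ only | rank 1 | rank 2 | rank 3 | rank 4 | least rank for loss $\le1.01$ |
|---|---|---|---|---|---|---|
| $10^3$ | 112 | 2.12 | 1.10 | 1.013 | 1.002 | 4 |
| $10^6$ | $1.1\times10^5$ | 16.3 | 2.27 | 1.28 | 1.08 | 6 |

The rank-one column is a worst-case lower bound for *GP-TC*$_{MS}$, whatever fixed coefficient, kernel and noise variances it uses.

*TC*$_{MS}$*Stack* with $\nu$ hyperparameters per source is a $\nu N$-parameter modeling whenever these are set continuously from $B$. On shared layouts, its worst-case loss is then at least $1+S_\nu$ once $N>(\nu+1)^2$. On unrestricted layouts, it is at least $1+\Delta$ once $N>4\nu$. In the latter case, setting the base models jointly cannot improve on the guarantee that $\lambda$ alone provides.

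## 7. Conclusions

For separable multi-source GPs with bounded signal-to-noise ratio, we have found the exact worst-case cost of compressing the similarity matrix. With shared inputs, a logarithmic rank gives near-optimal prediction for any number of sources. In the ranges of Theorem 3, low rank is also optimal among all continuously parametrized linear predictors. With unrestricted inputs, no such predictor with fewer than $\lfloor N^2/4\rfloor$ parameters has a better worst case than one that knows only the source-target similarities. The value of $\Gamma_N$ between this threshold and the full parameter count remains open, as does the number of labels needed to learn the optimal low-rank model.
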